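# NONPARAMETRIC REGRESSION WITH AGGREGATED DATA WHEN SORTING INTO FAMILIES IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of an individual regression function from family totals of the response and of a bounded scalar covariate, without a model of how families form. The joint density of the members' covariates is unknown, smooth, and positive on the diagonal. The errors are additive and independent of the covariates, and their distribution is unknown. We prove that totals from a single family size identify a twice continuously differentiable regression function up to a constant, provided it is affine or satisfies an explicit nonresonance condition. The condition holds for all nonlinear polynomials, for all strictly convex, strictly concave and S-shaped functions, and outside a meagre set of smooth functions. An example shows that it cannot be dropped. Under further smoothness conditions, and on intervals satisfying a separation condition, we find the local minimax rate in the uniform norm when the error characteristic function decays algebraically. The estimator attaining this rate uses the order of decay but not the error distribution. For exponential decay we give a logarithmic upper bound.

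Keywords: Aggregated data; assortative matching; ecological inference; identification; minimax rate; stationary phase.

JEL Nos.: C13, C14, C43.

## 1 INTRODUCTION

Household surveys and area health statistics often report only totals, while the relationship one wants to learn concerns individuals. If that relationship is nonlinear, the regression of one total on another confounds it with the unobserved dispersion of the covariate inside the group. This is the aggregation problem of demand analysis (Stoker (1993)) and a source of ecological bias in epidemiology (Richardson, Stücker and Hémon (1987), Wakefield (2008)). The usual remedies are to measure the dispersion or to model it.

Linton and Whang (2002) gave a nonparametric solution of the second kind. Their family members are independent draws shifted by a common additive component. They remove that component using two family sizes and then take a root of a characteristic function. They single out the absence of systematic grouping as their most doubtful assumption, and suggest that relaxing it would take a model linking household structure to the covariates. Later work on sums, such as Meister (2007), Delaigle and Zhou (2015) and Duval and Kappus (2017), also treats members as independent. The ecological inference literature offers bounds (Cross and Manski (2002), Moon (2024)) and point identification under ignorability (McCartan and Kuriwaki (2025)). There, however, the within-group distribution of each covariate is observed, and not merely its sum.

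We show that sorting on the covariate need not be modelled when the errors are additive and independent of the covariates. The members' covariates may have any smooth joint density on a cube that is positive on the diagonal. For the totals $(\overline Y,\overline X)$ of a family of size $r$,

$$E e^{\mathrm i\tau(\overline Y-\theta\overline X)}=\phi_U(\tau)\int p(x_1,\dots,x_r)\prod_{j=1}^r e^{\mathrm i\tau\{m(x_j)-\theta x_j\}}\,dx, \tag{1}$$

where $m$ is the regression function, $p$ is the joint density and $\phi_U$ is the characteristic function of the total error. Sorting enters only the amplitude of this integral, while $m$ enters only its phase. At high frequencies the two can be separated.

Our first result is that one family size identifies $m$ up to a constant, apart from an explicit meagre set of exceptions. Our second gives the local minimax rate under the smoothness and separation conditions of Section 3. If $m$ has $k$ derivatives, $p$ has $\alpha\le k-2$ derivatives, and $\phi_U$ decays like $|\tau|^{-\beta}$ with $\beta>1$, the rate is $(\log n/n)^\rho$, where

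$$\frac1\rho=2+\frac1k+\frac{4\beta+2r-8}{\alpha+2}. \tag{2}$$

The first two terms give the usual exponent for individual data, and the third is the cost of aggregation with unknown sorting. Smoother covariate distributions lower this cost, whereas they slow down estimators based on roots. To our knowledge, neither point identification nor a rate has previously been obtained with unknown within-family dependence. Our model and that of Linton and Whang are not nested, since theirs allows errors that depend on the covariates.

Several ingredients come from elsewhere. Stationary phase is classical (Stein (1993)). Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006) locate a singularity from blurred data, and the latter show that smoothness away from it improves the rate. Goldenshluger and Spokoiny (2006) recover a convex edge through its support function. Florens, Simar and Van Keilegom (2020) and Capitao-Miniconi, Gassiat and Lehéricy (2023) estimate boundaries and supports under unknown noise. Our weighting of the logarithm of a characteristic function follows Belomestny and Reiß (2006), and Delaigle and Hall (2016) exploit the invariance of its phase to symmetric errors.

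Section 2 contains the model, the identification results and the estimator. Section 3 gives the rates, Section 4 discusses tuning, and Section 5 concludes. All proofs are in the appendix.

We write $\|g\|_{C^k}$ for the largest uniform norm among the derivatives of $g$ of orders $0,\dots,k$. For an interval $I$ we put $\|g\|_I=\inf_{c\in\mathbb R}\sup_{x\in I}|g(x)-c|$.

## 2 MODEL SPECIFICATION AND ESTIMATION

Fix a family size $r\ge2$. The latent data satisfy

$$Y_{ij}=m(X_{ij})+\eta_i+u_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,r,$$

and families are i.i.d. Only $\overline X_i=\sum_jX_{ij}$ and $\overline Y_i=\sum_jY_{ij}$ are recorded. Dropping the family index,

$$\overline Y=W+U,\qquad W=\sum_{j=1}^r m(X_j),\qquad U=r\eta+\sum_{j=1}^r u_j .$$

Let $F$ be the distribution of $U$.

**Assumption A:**

(i) $m\in C^2[0,1]$.

(ii) $(X_1,\dots,X_r)$ has a density $p\in C^r([0,1]^r)$, with $p(x,\dots,x)>0$ for $0<x<1$.

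(iii) $U$ is independent of $(X_1,\dots,X_r)$.

We call $(m,p,F)$ a *structure*. The density $p$ need not be symmetric or have a factor form, and $F$ is unrestricted. Everything is conditional on family size, so $p$ and $F$ may depend on $r$ in any way.

### 2.1 Identification

Call $x\in(0,1)$ a *free point* of $m$ if $m''(x)\neq0$ and $x$ is not a convex combination, with rational weights, of finitely many other points at which the slope of $m$ equals $m'(x)$. Call $m$ *nonresonant* if its free points are dense in $[0,1]$.

**Theorem 1** *Let $(m,p,F)$ and $(\widetilde m,\widetilde p,\widetilde F)$ satisfy Assumption A and give the same distribution of $(\overline X,\overline Y)$. Put $c=\widetilde m(0)-m(0)$. Then:*

*(a) $\widetilde F$ is the distribution of $U-rc$;*

*(b) $\widetilde m=m+c$ on every open interval in which the free points of $m$ are dense;*

*(c) if $m$ is nonresonant or affine, then $\widetilde m=m+c$ on $[0,1]$.*

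The competitor $\widetilde m$ is not required to be nonresonant. By (a), a location normalization such as $EU=0$ forces $c=0$. The next result shows that nonresonance is mild and cannot be omitted.

**Theorem 2** *(a) Every polynomial of degree at least two is nonresonant. So is every $m\in C^2[0,1]$ whose derivative is strictly monotone on each of $[0,x_*]$ and $[x_*,1]$ for some $x_*$. For each integer $k\ge2$, the functions that fail to be nonresonant form a meagre subset of $C^k[0,1]$.*

*(b) For every $r\geq2$ there are two structures satisfying Assumption A that give the same distribution of $(\overline X,\overline Y)$, although $\widetilde m-m$ is not constant. Their regression functions and densities are infinitely differentiable, and the densities are positive on $(0,1)^r$.*

For couples, the sorting itself can be recovered.

**Corollary 3** *Under Assumption A, if $r=2$ and $m'$ is strictly monotone, then the joint distribution of $\min(X_1,X_2)$ and $\max(X_1,X_2)$ is identified. Hence so is the covariate density of a randomly chosen member.*

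REMARKS. 1. Every non-affine $m$ has an interval of free points, namely the leftmost solutions of $m'(x)=\theta$ as $\theta$ runs over a suitable interval of regular values. By Theorem 1(b), there are therefore no exceptions within the class of real analytic functions.

2. The proof uses A(iii) only to recover the distribution of $(\overline X,W)$. Suppose instead that $m>0$ and that $\overline Y$ is Poisson with mean $W$ given the covariates, as in area studies of disease. The factorial moments of $\overline Y$ then give $E[W^le^{\mathrm it\overline X}]$ for all $l$ and $t$. Parts (b) and (c) of Theorem 1 thus hold in this model, with $c=0$.

### 2.2 Estimation of $m$

Near a point $a$ with $m''(a)\ne0$, let $x_\theta$ solve $m'(x_\theta)=\theta$, and let

$$\Lambda_a(\theta)=m(x_\theta)-\theta x_\theta$$

be the intercept of the tangent with slope $\theta$. We estimate this intercept from the phase of a localized version of (1), and recover $m$ as the envelope of its tangents.

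The construction uses a compact interval $I\subset(0,1)$ of positive length and a pilot estimator $\check m$. It also uses integers $k,\alpha$ and positive constants $L,b_2,b_3$. The pilot and these quantities are specified in Section 3. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[-b_2,b_2]$ and to zero outside $[-2b_2,2b_2]$. Define

$$\widehat\Psi_a(\tau,\theta)=\frac1n\sum_{i=1}^n\chi(\overline X_i-ra)\,e^{\mathrm i\tau(\overline Y_i-\theta\overline X_i)} .$$

Let $K$ be a Lipschitz kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,k-1$. Let $\kappa$ be a bounded function with

$$\int_1^2v\kappa(v)\,dv=1,\qquad\int_1^2v^{-j}\kappa(v)\,dv=0\quad\text{for integers }0\le j<\alpha/2. \tag{3}$$

For a frequency $T$ and a bandwidth $h$, put

$$\widehat\Lambda_a(\theta)=\frac1{rT}\int_{-1}^1\int_1^2K(u)\kappa(v)\arg\widehat\Psi_a(Tv,\theta+hu)\,dv\,du .$$

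The argument is taken to be continuous in $v$. Its branch is immaterial, because $\kappa$ integrates to zero.

Fix a finite grid in $I$ that comes within $b_3/L$ of every point of $I$. For $x\in I$ with nearest grid point $a$, let $\widehat\Theta_a=\{\theta:|\theta-\check m'(a)|\le2b_3\}$ and

$$\widehat m(x)=\begin{cases}\max_{\theta\in\widehat\Theta_a}\{\widehat\Lambda_a(\theta)+\theta x\}&\text{if }\check m''(a)>0,\\[2pt] \min_{\theta\in\widehat\Theta_a}\{\widehat\Lambda_a(\theta)+\theta x\}&\text{otherwise.}\end{cases} \tag{4}$$

If $\widehat\Psi_a$ has a zero in the range used, we set $\widehat m(x)=0$.

## 3 ASYMPTOTIC PROPERTIES

The rate depends on the tail of $\phi_U$, and we treat algebraic and exponential decay in turn. In both cases we fix $L\ge1$, a positive continuous function $\lambda$ on $(0,1)$, and integers

$$\alpha\ge\max\{r+1,4\},\qquad k\ge\alpha+2 .$$

**Assumption B:**

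(i) $m\in C^k[0,1]$ and $\|m\|_{C^k}\le L$.

(ii) Extended by zero, $p$ belongs to $C^\alpha(\mathbb R^r)$, with $\|p\|_{C^\alpha}\le L$ and $p(x,\dots,x)\ge\lambda(x)$ for $0<x<1$.

(iii) $E|U|\le L$.

(iv) For all $x\in I$ and $x_1,\dots,x_r\in[0,1]$,

$$\Big|\sum_jx_j-rx\Big|+\sum_j|m'(x_j)-m'(x)|\ \ge\ L^{-1}\max_j|x_j-x| .$$

REMARK. Assumption B(iv) is the separation condition. It says that no other family has both the total and the slopes of the family $(x,\dots,x)$. If $m''$ has no zero in $[0,1]$, it holds on every $I$ for large $L$.

It also holds near any free point for large $L$. Nearby tuples are handled by $m''\ne0$, and the remaining ones by freeness and compactness. For a nonresonant $m$ it therefore holds, with some $L$, on each compact interval inside an open dense set.

We take

$$b_1=\min\Big\{\frac1{8L^2},\ \frac{\operatorname{dist}(I,\{0,1\})}3\Big\},\qquad b_2=\frac{b_1}{4L},\qquad b_3=\frac{b_2}{16rL}.$$

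For the pilot, let $\mathcal Q$ be the set of structures satisfying A and B(i)–(iii). Let $d$ be the distance in $L^2(e^{-\tau^2-t^2}d\tau\,dt)$ between characteristic functions of $(\overline Y,\overline X)$. From a countable $d$-dense subset of $\mathcal Q$, choose a structure that minimizes, to within $1/n$, the distance to the empirical characteristic function. Its regression function is $\check m$.

### 3.1 Case I: Errors with Algebraic Decay

**Assumption C:** $U$ has a density $f_U\le L$, and $|\phi_U(\tau)|\ge L^{-1}(1+|\tau|)^{-\beta}$ for all $\tau$, where $\beta>1$ is fixed.

With $\rho$ as in (2), set

$$\delta_n=(\log n/n)^\rho,\qquad h=\delta_n^{1/k},\qquad T=\delta_n^{-2/(\alpha+2)}. \tag{5}$$

Define the nonrandom number

$$c_n=\frac1{rT}\int_1^2\kappa(v)\arg\phi_U(Tv)\,dv .$$

It is zero if $U$ is symmetric about zero.

**Theorem 4** *Let $m_0$ be nonresonant. There are a $C^2$-neighbourhood $\mathcal N$ of $m_0$ and a constant $C$ such that*

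$$P\Big(\sup_{x\in I}|\widehat m(x)-m(x)-c_n|>C\delta_n\Big)\to0,$$

*uniformly over the structures that satisfy Assumptions A, B and C and have $m\in\mathcal N$.*

The estimator does not depend on $m_0$, and $\mathcal N$ does not shrink with $n$. For the converse we take the error distribution to be known.

**Assumption D:**

(i) $\phi_U(\tau)=O(|\tau|^{-\beta})$ with $\beta>1$, and $f_U$ is bounded away from zero on compact sets.

(ii) For some integer $N>\beta$, $f_U$ is $N$ times continuously differentiable outside a bounded interval, and for each $B>0$ there is an $R$ with

$$\int_{|y|>R}\frac{\sup_{|w|\le B}|f_U^{(N)}(y-w)|^2}{\inf_{|w|\le B}f_U(y-w)}\,dy<\infty .$$

The symmetric gamma laws, with $\phi_U(\tau)=(1+\tau^2)^{-\beta/2}$, satisfy D and, for large $L$, also B(iii) and C. They include the Laplace law.

**Theorem 5** *Let $F$ satisfy Assumption D, and let $m_0\in C^\infty[0,1]$ have $m_0''\ne0$ on $I$. There is a density $p_0\in C^\infty(\mathbb R^r)$, satisfying A(ii) and not depending on $F$, with the following property. For every $\xi>0$ there is a $c>0$ such that*

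$$\liminf_{n\to\infty}\ \inf_{m^*}\ \sup_{(m,p)}P\big(\|m^*-m\|_I\ge c\,\delta_n\big)\ge\tfrac12 .$$

*The infimum is over all estimators. The supremum is over structures $(m,p,F)$ satisfying Assumption A with $\|m-m_0\|_{C^k}\le\xi$, $\|p-p_0\|_{C^\alpha(\mathbb R^r)}\le\xi$, and $p\ge p_0/2$ on the diagonal.*

Assumption B(iv) survives a small $C^2$ perturbation of $m$ if $L$ is doubled. The two theorems therefore yield:

**Corollary 6** *Let $m_0\in C^\infty[0,1]$ be nonresonant and satisfy B(iv) with some constant. Suppose that $L$ is large enough and that $\lambda(x)\le p_0(x,\dots,x)/2$. Then $\delta_n$ is the minimax rate for the loss $\|\cdot\|_I$ over the structures in Theorem 4. The rate is the same if $F$ is a known law satisfying B(iii), C and D.*

REMARK. When $k=\alpha+2$, the exponent is $\rho=k/(2k+4\beta+2r-7)$. For couples with a Laplace total error this equals $k/(2k+5)$, against the usual $k/(2k+1)$. Since $\beta$ describes the total error, it will typically increase with $r$.

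### 3.2 Case II: Errors with Exponential Decay

**Assumption E:** $|\phi_U(\tau)|\ge L^{-1}\exp(-L|\tau|^\beta)$ for all $\tau$, where $\beta>0$ is fixed.

**Theorem 7** *Take $T=\frac12\{\log n/(8L)\}^{1/\beta}$ and $h=T^{-(\alpha+2)/(2k)}$. Then Theorem 4 holds with Assumption E in place of Assumption C and with $(\log n)^{-(\alpha+2)/(2\beta)}$ in place of $\delta_n$.*

REMARK. A normal law satisfies Assumption D for every $\beta>1$. Theorem 5 therefore rules out every polynomial rate under normal errors, even when the variance is known. We do not claim that the power of $\log n$ in Theorem 7 is the best possible.

## 4 BANDWIDTH SELECTION

In Case I the proof splits the error into terms of orders

$$h^k,\qquad T^{-1-\alpha/2},\qquad\Big(\frac{T^{2\beta+r-4}\log n}{nh}\Big)^{1/2},\qquad\frac{T^{2\beta+r-1}\log n}{n}.$$

These are the smoothing bias, the bias due to sorting, the sampling error and a linearization remainder. The choice (5) balances the first three. It requires $k$, $\alpha$ and $\beta$, and we have not studied data-driven choices.

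The pilot only selects a range of slopes and the sign of the curvature. It can be replaced by any estimator, or prior information, giving $\|\check m'-m'\|_{C^1}\le b_3$ with probability tending to one.

## 5 CONCLUSIONS AND EXTENSIONS

With additive errors independent of the covariates, family totals generically determine the individual regression function up to a constant, for any smooth sorting density that is positive on the diagonal. Under the conditions of Corollary 6, the cost of aggregation with unknown sorting is exactly the last term of (2). Not knowing the error distribution adds nothing to it.

The method relies on high frequencies and so is likely to need large samples. Its finite sample behaviour has not been examined here. Vector covariates, unbounded supports and heteroskedastic errors remain open.

## APPENDIX

The constant $C$ may change from line to line, and auxiliary notation is local to each proof. We use van der Corput's bounds for a real $C^2$ phase $\psi$ on an interval $J$ (Stein (1993), Chapter VIII):

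- If $\psi'$ is monotone and $|\psi'|\ge1$, then $|\int_Je^{\mathrm i\tau\psi}|\le C/|\tau|$.
- If $|\psi''|\ge1$, then $|\int_Jge^{\mathrm i\tau\psi}|\le C|\tau|^{-1/2}(\sup_J|g|+\int_J|g'|)$.

Call $\theta$ *regular for $m$* if it does not belong to $m'(\{m''=0\}\cup\{0,1\})$. That set is compact, and it is null by Sard's theorem. Regular values therefore form an open dense set. For regular $\theta$, the set $S=\{x:m'(x)=\theta\}$ is a finite subset of $(0,1)$.

**Lemma 8** *Let $m\in C^2[0,1]$, let $\theta$ be regular, and let $g\in C^r([0,1]^r)$. Put $\psi(x)=m(x)-\theta x$ and $w(x)=|m''(x)|^{-1/2}e^{\mathrm i\pi\operatorname{sgn}m''(x)/4}$. As $\tau\to\infty$,*

$$\Big(\frac\tau{2\pi}\Big)^{r/2}\int_{[0,1]^r}g(x)\prod_je^{\mathrm i\tau\psi(x_j)}dx=\sum_{x\in S^r}g(x)\prod_jw(x_j)e^{\mathrm i\tau\psi(x_j)}+o(1).$$

**Proof of Lemma 8.** Let $\mu_\tau(dx)=(\tau/2\pi)^{1/2}e^{\mathrm i\tau\psi(x)}dx$, and let $\mu_\tau^0$ put mass $w(x)e^{\mathrm i\tau\psi(x)}$ at each $x\in S$. Surround the points of $S$ by disjoint intervals on which $|m''|$ is bounded below. An interval outside these has $\mu_\tau$-measure $O(\tau^{-1/2})$, by one integration by parts. An interval inside one of them has bounded measure, by the second van der Corput bound. Hence $\mu_\tau[y,1]$ is bounded uniformly in $y$ and $\tau\ge1$.

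In the interval around $x_0\in S$, the part where $|x-x_0|>A\tau^{-1/2}$ contributes $O(1/A)$, by the first bound. The rest contributes

$$e^{\mathrm i\tau\psi(x_0)}(2\pi)^{-1/2}\int_{-A}^Ae^{\mathrm im''(x_0)u^2/2}du+o(1).$$

Letting $A\to\infty$ and using Fresnel's integral gives $\mu_\tau[y,1]-\mu^0_\tau[y,1]\to0$ for every $y\notin S$.

The fundamental theorem of calculus, applied in each variable, gives $g(x)=\int\prod_j1\{y_j\le x_j\}\,\gamma(dy)$. Here $\gamma$ is a finite signed or complex measure, and the marginals of $|\gamma|$ have no atoms except at zero. The difference between the integral and the sum in the lemma is thus

$$\int\Big\{\prod_j\mu_\tau[y_j,1]-\prod_j\mu^0_\tau[y_j,1]\Big\}\gamma(dy),$$

which tends to zero by dominated convergence. ■

**Proof of Theorem 1.** By moving constants into the errors, we may assume that $m(0)=\widetilde m(0)=0$.

The event $\{\overline X\le\epsilon\}$ has positive probability, and on it $|W|\le C\epsilon$. So the conditional law of $\overline Y$ given this event tends to $F$ as $\epsilon\to0$. It also tends to $\widetilde F$, which proves (a).

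Since $\phi_U\neq0$ near zero, the two structures give the same value of $Ee^{\mathrm i(\tau W+t\overline X)}$ for small $\tau$ and all $t$. This function is entire, because $W$ and $\overline X$ are bounded. Hence the two structures give the same law of $(\overline X,W)$.

Let $\theta$ be regular for both functions, with level sets $S$ and $\widetilde S$, and suppose that $S$ is not empty. The set $S\cup\widetilde S$ spans a finite dimensional vector space over $\mathbb Q$. Fix a basis, regard the points as rational vectors in a Euclidean space, and let $\mathcal V\subset S\cup\widetilde S$ be the vertices of their convex hull. We use two facts.

- If $v\in\mathcal V$ and $rv$ is a sum of $r$ points of $S\cup\widetilde S$, then all those points equal $v$.
- Each point of $S\cup\widetilde S$ is a convex combination of points of $\mathcal V$ with rational weights. Indeed, by Carathéodory's theorem the vertices used may be taken affinely independent, and the weights are then the unique solution of a rational linear system.

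Fix $v\in\mathcal V$. Choose a smooth function $\chi_v$ that equals one at $rv$ and vanishes at every other sum of $r$ points of $S\cup\widetilde S$. The quantity $E[\chi_v(\overline X)e^{\mathrm i\tau(W-\theta\overline X)}]$ is the same under both structures. Lemma 8 and the first fact give, as $\tau\to\infty$,

$$1\{v\in S\}\,p(v,\dots,v)\,w(v)^re^{\mathrm i\tau rm(v)}-1\{v\in\widetilde S\}\,\widetilde p(v,\dots,v)\,\widetilde w(v)^re^{\mathrm i\tau r\widetilde m(v)}\to0 .$$

At least one of the two terms has constant nonzero modulus. So both are present and their frequencies agree. We conclude that $\mathcal V\subset S\cap\widetilde S$ and that $m=\widetilde m$ on $\mathcal V$.

Now let $x\in S$ be free. If $x\notin\mathcal V$, the second fact would express $x$ as a rational convex combination of other points of $S$, which is impossible. Thus $m(x)=\widetilde m(x)$ at each free point whose slope is regular for both functions.

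Suppose that the free points are dense in an open interval. Any subinterval contains a smaller one on which $m''\ne0$. That one contains a still smaller interval on which all slopes are regular for both functions, and this last interval contains a free point. Continuity now gives (b), and hence (c) for nonresonant $m$.

Finally, suppose that $m(x)=\theta x$. Then $W=\theta\overline X$ almost surely under both structures. So $\sum_j\widetilde m(x_j)=\theta\sum_jx_j$ wherever $\widetilde p>0$. On the diagonal this gives $\widetilde m=m$. ■

**Proof of Theorem 2.** (a) If $m'$ is strictly monotone on two pieces, then $\{m''\neq0\}$ is dense and each slope is attained at most twice. Every interior point with $m''\ne0$ is then free.

Let $m'$ be a polynomial of degree $D\ge1$, and suppose that some interval contains no free point. Shrink it so that its image $\Theta$ under $m'$ contains no critical value of $m'$ on $\mathbb C$. The complex roots $x_1(\theta),\dots,x_D(\theta)$ of $m'(x)=\theta$ are analytic on $\Theta$. Label them so that $x_1$ lies in the interval.

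For each $\theta\in\Theta$ some rational convex relation $x_1=\sum_{l\ge2}q_lx_l$ holds. There are countably many such relations, so one of them holds at uncountably many $\theta$, and hence identically. Continue it analytically to large $\theta$. After rescaling, the roots converge to $D$ distinct points of a circle. None of these is a convex combination of the others, a contradiction.

Next let $m\in C^k$ have an interval without free points. The functions that are affine on some interval form a meagre set, so suppose that $m$ is not one of them. Over some interval of regular values, the solutions of $m'=\theta$ then form finitely many continuous branches with disjoint ranges, one of which contains no free point. By Baire's theorem, a single rational convex relation between the branches holds on a subinterval.

It follows that $m$ belongs to one of countably many sets $\mathcal E$. Each is specified by disjoint nondegenerate closed intervals $J_0,\dots,J_D$ with rational endpoints, rational weights $q_1,\dots,q_D$, and a rational $\epsilon>0$. Membership means that $|m''|\ge\epsilon$ on these intervals, and that every $x\in J_0$ equals $\sum_{l\ge1} q_lx_l$ for some $x_l\in J_l$ with $m'(x_l)=m'(x)$.

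Each $\mathcal E$ is closed, by compactness. To see that it has empty interior, take $m\in\mathcal E$ and an interior point $x$ of $J_0$. Adding a small multiple of a bump supported in $J_0$ changes the slope at $x$ to $m'(x')$, for some $x'\ne x$ in $J_0$. Since $m'$ is injective on each $J_l$, the new function could belong to $\mathcal E$ only if $x=x'$.

(b) We work on $[0,2M+1]$ and rescale at the end. For large $M$ there is a colouring $\omega:\{0,\dots,2M\}\to\{0,1\}$ with the following property. For every integer $s\in[M,3M]$ and every ordered pair of colours, there are indices $l,l'\notin\{0,M,2M\}$ having those colours and satisfying $l+l'=s$. Indeed, each $s$ has at least $M/2-2$ disjoint candidate pairs. A uniformly random colouring therefore fails with probability at most $4(2M+1)(3/4)^{M/2-2}<1$.

Let $\widetilde\omega$ differ from $\omega$ only at $M$, so that it has the same property. With a nonzero smooth bump $b$ supported in $[1/3,2/3]$, put

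$$m(x)=\sin2\pi x+\sum_l\omega(l)\,b(x-l),$$

and define $\widetilde m$ likewise from $\widetilde\omega$. Their difference is not constant.

Cover the open cube by the boxes

$$Q_{\mathbf l}=\prod_{j=1}^r\big\{(l_j-\tfrac14,\ l_j+\tfrac54)\cap(0,2M+1)\big\},\qquad\mathbf l\in\{0,\dots,2M\}^r .$$

If $\mathbf l$ has an entry $M$, replace that entry and one other by indices outside $\{0,M,2M\}$ with the same sum and the same $\omega$-colours. Repeat until no entry equals $M$, and call the result $\mathbf l'$. Translation by $\mathbf l'-\mathbf l$ maps $Q_{\mathbf l}$ into $Q_{\mathbf l'}$ and preserves $\sum_jx_j$. Since $\widetilde\omega(l_j')=\omega(l_j)$,

$$\sum_j\widetilde m(x_j+l_j'-l_j)=\sum_jm(x_j)\qquad\text{on }Q_{\mathbf l}.$$

Construct $\mathbf l''$ in the same way, with the two colourings interchanged. Choose smooth functions $g_{\mathbf l}\ge0$ that are positive exactly on $Q_{\mathbf l}$, and set

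$$p(x)\propto\sum_{\mathbf l}\{g_{\mathbf l}(x)+g_{\mathbf l}(x-\mathbf l''+\mathbf l)\},\qquad\widetilde p(x)\propto\sum_{\mathbf l}\{g_{\mathbf l}(x-\mathbf l'+\mathbf l)+g_{\mathbf l}(x)\}.$$

Term by term, $(m,p)$ and $(\widetilde m,\widetilde p)$ induce the same measure for $(\overline X,W)$. Any common $F$ completes the example. ■

**Proof of Corollary 3.** By Theorems 1 and 2 and the proof of the former, both $m$ and the law of $(\overline X,W)$ are identified once we normalize $m(0)=0$. The map $(x_1,x_2)\mapsto(x_1+x_2,\ m(x_1)+m(x_2))$ is continuous and injective on $\{x_1\le x_2\}$. ■

In the next lemma and the two proofs after it, constants are uniform over the structures concerned.

**Lemma 9** *Under Assumptions A and B, let $a\in I$ and $|\theta-m'(a)|\le4b_3$. Then $|m''|\ge1/(4L)$ on $[a-2b_1,a+2b_1]$, and the solution $x_\theta$ in that interval exists and satisfies $|x_\theta-a|\le b_2/r$. For $\tau\ge1$,*

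$$E\big[\chi(\overline X-ra)e^{\mathrm i\tau(W-\theta\overline X)}\big]=\tau^{-r/2}e^{\mathrm i\tau r\Lambda_a(\theta)}\Big\{\sum_{0\le j<\alpha/2}A_j(\theta)\tau^{-j}+O(\tau^{-\alpha/2})\Big\},$$

*where $|A_j|\le C$ and $|A_0|\ge1/C$.*

**Proof of Lemma 9.** Apply B(iv) to $(a+\epsilon,a-\epsilon,a,\dots,a)$ and let $\epsilon\to0$. This gives $|m''(a)|\ge1/(2L)$. Together with $|m'''|\le L$ and the definitions of $b_1$ and $b_3$, it yields the first two claims.

Split the integral defining the expectation with a smooth cutoff that equals one where $\max_j|x_j-a|\le b_1$ and zero where $\max_j|x_j-a|\ge3b_1/2$. On the support of the outer piece, B(iv) gives

$$\sum_j|m'(x_j)-\theta|\ge b_1/L-2b_2-4rb_3\ge b_2 .$$

The gradient of the phase is therefore bounded below there. Integrate by parts $\alpha$ times. There are no boundary terms, by B(ii). The outer piece is thus $O(\tau^{-\alpha})$, which is $O(\tau^{-(r+\alpha)/2})$.

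For the inner piece let $\sigma=\operatorname{sgn}m''(a)$, and define

$$H_1(x)=\int_0^1|m''(x_\theta+v(x-x_\theta))|\,dv,\qquad H_2(x)=2\int_0^1(1-v)\,|m''(x_\theta+v(x-x_\theta))|\,dv .$$

With $u(x)=(x-x_\theta)H_2(x)^{1/2}$ we have $m(x)-\theta x=\Lambda_a(\theta)+\sigma u^2/2$. Differentiating this identity gives $u'=H_1/H_2^{1/2}$, which is bounded away from zero and bounded in $C^{k-2}$. Substituting in every coordinate turns the inner piece into

$$e^{\mathrm i\tau r\Lambda_a(\theta)}\int_{\mathbb R^r}A(u)\,e^{\mathrm i\sigma\tau|u|^2/2}du .$$

Here $A$ is supported in a fixed ball, and $\|A\|_{C^\alpha}\le C$ because $k-2\ge\alpha$. Also $A(0)=p(x_\theta,\dots,x_\theta)\,|m''(x_\theta)|^{-r/2}\ge1/C$.

Write $A=\vartheta P+R$. Here $P$ is the Taylor polynomial of $A$ at zero of degree $\alpha-1$, and $\vartheta$ is a fixed smooth cutoff equal to one near zero. The stationary phase expansion for a smooth amplitude shows that $\vartheta P$ contributes

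$$(2\pi/\tau)^{r/2}e^{\mathrm i\pi\sigma r/4}\sum_{0\le j<\alpha/2}\frac{(\mathrm i\sigma/2)^j\,(\nabla^2)^jP(0)}{j!\,\tau^j}+O(\tau^{-(r+\alpha)/2}).$$

The remainder has bounded support and satisfies $|\partial^\nu R(u)|\le C|u|^{\alpha-|\nu|}$ for $|\nu|\le\alpha$. Decompose it by a smooth dyadic partition of unity. The piece supported in $|u|\le2\tau^{-1/2}$ contributes $O(\tau^{-(r+\alpha)/2})$. On a shell $|u|\asymp s\ge\tau^{-1/2}$, rescaling and $\alpha$ integrations by parts give the bound $Cs^{r+\alpha}(\tau s^2)^{-\alpha}$. Since $\alpha>r$, the sum of these bounds over dyadic $s$ is $O(\tau^{-(r+\alpha)/2})$. ■

**Proof of Theorem 4.** *The pilot.* We claim that there is a $\xi>0$ with the following property. If two structures in $\mathcal Q$, with regression functions $m$ and $\check m$, are within $d$-distance $\xi$, and $\|m-m_0\|_{C^2}<\xi$, then

$$\|\check m'-m'\|_{C^1}\le b_3. \tag{6}$$

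Otherwise, take a sequence of counterexamples with $\xi\to0$. By the Arzelà–Ascoli and Prokhorov theorems, along a subsequence the regression functions converge in $C^2$, the densities in $C^r$, and the error laws weakly. The two limits satisfy Assumption A and have $d$-distance zero, and the first has regression function $m_0$. By Theorem 1 their regression functions have the same derivative, a contradiction.

Let $\mathcal N$ be the $C^2$-ball of radius $\xi$ about $m_0$. The expected squared $d$-distance between the empirical and true characteristic functions is at most $\pi/n$. Hence (6) holds with probability tending to one, uniformly.

*The bias.* Fix a grid point $a$ and drop it from the notation. Let $\Psi=E\widehat\Psi$, which is $\phi_U(\tau)$ times the expectation in Lemma 9. For large $\tau$ and $|\theta-m'(a)|\le4b_3$, expanding the logarithm gives

$$\arg\Psi(\tau,\theta)=\arg\phi_U(\tau)+\tau r\Lambda(\theta)+\sum_{0\le j<\alpha/2}B_j(\theta)\tau^{-j}+O(\tau^{-\alpha/2})$$

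for some real coefficients $B_j(\theta)$. By (3),

$$\frac1{rT}\int_1^2\kappa(v)\arg\Psi(Tv,\theta)\,dv=\Lambda(\theta)+c_n+O(T^{-1-\alpha/2}). \tag{7}$$

Since $\Lambda'(\theta)=-x_\theta$, the function $\Lambda$ is bounded in $C^k$. For $|\theta-m'(a)|\le3b_3$ and $h\le b_3$, smoothing (7) with $K$ therefore adds an error $O(h^k)$. Both errors are $O(\delta_n)$.

*Linearization.* With probability tending to one,

$$\sup\big\{|\widehat\Psi-\Psi|(\tau,\theta):\ T\le\tau\le2T,\ |\theta-m'(a)|\le4b_3\big\}\le C(\log n/n)^{1/2}. \tag{8}$$

This follows from Hoeffding's inequality on a grid of mesh $n^{-2}$. Between grid points we use the Lipschitz constant $C(T+n^{-1}\sum_i|U_i|)$, which is at most $Cn$ with probability at least $1-L/n$.

Let $D=(\widehat\Psi-\Psi)/\Psi$. On the range in (8), Lemma 9 and Assumption C give $|\Psi|\ge T^{-\beta-r/2}/C$. By (2) and (5),

$$\frac{T^{2\beta+r-4}\log n}{nh}=\delta_n^2=T^{-2-\alpha}. \tag{9}$$

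On the event (8) we thus have $\sup|D|^2\le ChT^{2-\alpha}\to0$. So $\widehat\Psi$ has no zero in this range, and

$$\arg\widehat\Psi=\arg\Psi+\operatorname{Im}D+O(|D|^2),$$

up to a multiple of $2\pi$ that does not depend on $\tau$. The quadratic term changes $\widehat\Lambda$ by $O(T^{1-\alpha})$. This is $O(\delta_n)$, because $\alpha\ge4$.

*The linear term.* This term equals $\operatorname{Im}\,n^{-1}\sum_i\{Z_i(\theta)-EZ_i(\theta)\}$, where

$$Z(\theta)=\frac{\chi(\overline X-ra)}{rT}\iint\frac{K(u)\kappa(v)}{\Psi(Tv,\theta+hu)}\,e^{\mathrm iTv\{\overline Y-(\theta+hu)\overline X\}}\,dv\,du .$$

Clearly $|Z|\le CT^{\beta+r/2-1}$. Change variables to $(\tau,t)=(Tv,\ Tv(\theta+hu))$, with Jacobian $T^2vh$. Apart from the factor $\chi$, $Z$ is then the Fourier transform, evaluated at $(\overline Y,-\overline X)$, of a function bounded by $CT^{\beta+r/2-1}/(T^2h)$ and supported on a set of area at most $CT^2h$. The density of $(\overline X,\overline Y)$ is at most $L^2$. Plancherel's identity therefore gives

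$$E|Z|^2\le CT^{2\beta+r-4}/h .$$

Since $K$ is Lipschitz, $Z$ is Lipschitz in $\theta$ with a constant that is polynomial in $n$. Apply Bernstein's inequality on a grid of polynomial size. With probability tending to one, and uniformly over $|\theta-m'(a)|\le3b_3$, the linear term is at most

$$C\Big(\frac{T^{2\beta+r-4}\log n}{nh}\Big)^{1/2}+C\,\frac{T^{\beta+r/2-1}\log n}{n}.$$

The first summand is $C\delta_n$, by (9). The ratio of the second to the first is $(T^2h\log n/n)^{1/2}$, which tends to zero because $T\le n^{1/(\alpha+2)}$. Hence, with probability tending to one and at all grid points,

$$\sup_{|\theta-m'(a)|\le3b_3}|\widehat\Lambda_a(\theta)-\Lambda_a(\theta)-c_n|\le C\delta_n. \tag{10}$$

*The envelope.* Let $a$ be the grid point nearest to $x\in I$, so that $|m'(x)-m'(a)|\le b_3$. Under (6), the interval $\widehat\Theta_a$ contains $m'(x)$ and lies in the range of (10), and $\check m''(a)$ has the sign of $m''(a)$.

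The number $\Lambda_a(\theta)+\theta x$ is the height at $x$ of the tangent at $x_\theta$. Its maximum over $\widehat\Theta_a$ in the convex case, and its minimum in the concave case, is therefore $m(x)$. The theorem now follows from (4) and (10). ■

**Proof of Theorem 7.** Statements (6), (7) and (8) did not use the algebraic lower bound on $\phi_U$ or the bound on $f_U$. Now $|\phi_U|\ge L^{-1}n^{-1/8}$ on $[T,2T]$, so $\sup|D|=O(n^{-1/4})$ on the event (8). Hence (10) holds with the bound $C(h^k+T^{-1-\alpha/2}+n^{-1/4})$. The envelope step is unchanged. ■

**Proof of Theorem 5.** We add a bump to $m_0$ and conceal it by changing the sorting. Away from the diagonal the concealment is exact, and near the diagonal we match moments. Throughout, $n$ is large.

*Step 1: the null structure.* Changing the signs of $m$ and $U$ if necessary, assume that $m_0''>0$ on $I$. Fix an interior point $x_0$ of $I$, and put $t=r^{-1}\sum_jx_j$ and $W_0=\sum_jm_0(x_j)$. For fixed $t$ near $x_0$, the function $W_0$ has a nondegenerate local minimum at $(t,\dots,t)$. By the Morse lemma with parameters (Hörmander (1985), Appendix C.6), there are smooth coordinates $(t,z)\in\mathbb R\times\mathbb R^{r-1}$ near $(x_0,\dots,x_0)$, with $z=0$ on the diagonal, in which

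$$W_0=rm_0(t)+|z|^2 .$$

Let $\Omega_s=\{|t-x_0|<sc_0,\ |z|<sc_0\}$. Take $c_0$ so small that the closure of $\Omega_3$ lies in the chart and in the open cube. Inside the chart we write densities with respect to $dt\,dz$, which changes $C^\alpha$ norms only by a bounded factor.

Choose $c_1>0$ with $[x_0-c_1,x_0+c_1]\subset I$ and $[x_0-2c_1,x_0+2c_1]^r\subset\Omega_1$. Let $p_0$ be a smooth density that is positive on the open diagonal and supported in $[0,1]^r\cap\{\max_{j,l}|x_j-x_l|\le c_1\}$. Then

$$\text{every point of }\operatorname{supp}p_0\text{ with a coordinate within }c_1\text{ of }x_0\text{ lies in }\Omega_1. \tag{11}$$

*Step 2: the alternatives.* Write $\delta=\delta_n$, $h=\delta^{1/k}$ and $\varepsilon=\delta^{1/(\alpha+2)}$, so that $\varepsilon\le h$. Take $M\asymp1/h$ points $t_1,\dots,t_M$ within $c_1/2$ of $x_0$ and at least $3h$ apart. Let $g$ be smooth and supported in $[-1,1]$, with $g(0)=1$. For a small constant $\mu\in(0,1)$, put

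$$m_\nu(x)=m_0(x)+\mu\delta\,g\big((x-t_\nu)/h\big),\qquad\nu=1,\dots,M .$$

Then $\|m_\nu-m_0\|_{C^k}\le C\mu$, and any two of $m_0,\dots,m_M$ are at least $\mu\delta/2$ apart in $\|\cdot\|_I$.

Fix $\nu$, and let $W_\nu=\sum_jm_\nu(x_j)$ and $G=W_\nu-W_0$. Derivatives of $G$ of order $j$ are $O(\mu\delta\varepsilon^{-j})$. The constants below do not depend on $\mu$ or $\nu$.

*Step 3: concealment away from the diagonal.* Let $\vartheta$ be a smooth cutoff, equal to one on $\Omega_2$ and compactly supported in $\Omega_3$. Let $\zeta(u)$ be smooth, equal to zero for $|u|\le1/2$ and to one for $|u|\ge1$. Define

$$\Phi(t,z)=\Big(t,\ z\big\{1+\vartheta\,\zeta(z/\varepsilon)\,G/|z|^2\big\}^{1/2}\Big)$$

on $\Omega_3$, and let $\Phi$ be the identity elsewhere. Derivatives of $\Phi-\mathrm{id}$ of order $j$ are $O(\mu\delta\varepsilon^{-1-j})$. They are $o(1)$ for $j\le1$, so $\Phi$ is a diffeomorphism. They are $O(\mu)$ for $j\le\alpha+1$, so the density $p_*=(p_0\circ\Phi)\det D\Phi$ satisfies $\|p_*-p_0\|_{C^\alpha}\le C\mu$.

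The map $\Phi$ preserves $t$ and carries $p_*$ to $p_0$. Moreover, wherever $p_*>0$,

$$W_\nu=W_0\circ\Phi+H,\qquad H=1_{\Omega_2}\{1-\zeta(z/\varepsilon)\}\,G. \tag{12}$$

This is trivial at points where $G=0$. If $G\ne0$ at a point, its image under $\Phi$ has a coordinate within $c_1$ of $x_0$, and so lies in $\Omega_1$ by (11). The point itself then lies in $\Omega_2$, where (12) follows from the definition of $\Phi$. Note that $H$ vanishes unless $|z|\le\varepsilon$ and $|t-t_\nu|\le Ch$.

*Step 4: moment matching.* Put $\gamma=\mu\varepsilon^\alpha$. For $|t-x_0|<2c_0$ and $z=\varepsilon u$ with $|u|\le1$, let

$$V=|u|^2+G/\varepsilon^2,\qquad V_*=V-H/\varepsilon^2 .$$

The functions $G/\varepsilon^2$ and $H/\varepsilon^2$, and their $u$-derivatives, are $O(\gamma)$. Their $t$-derivatives of order $j$ are $O(\gamma\varepsilon^{-j})$.

With $N$ as in Assumption D, choose smooth functions $\psi_0,\dots,\psi_{N-1}$, supported in $\{|u|<1\}$, such that $\int|u|^{2j}\psi_l\,du=1\{j=l\}$ for $0\le j,l<N$. Define $w_l(t)$ by the linear system

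$$\sum_lw_l(t)\int V^j\psi_l\,du=-\int_{|u|\le1}(V^j-V_*^j)\,p_*(t,\varepsilon u)\,du,\qquad j=0,\dots,N-1. \tag{13}$$

Its matrix is the identity plus a perturbation. For $0\le j\le\alpha$, the $j$th $t$-derivatives of the perturbation and of the right side are $O(\gamma\varepsilon^{-j})$. Hence $w_l^{(j)}=O(\gamma\varepsilon^{-j})$ for $j\le\alpha$. Also $w_l(t)=0$ unless $|t-t_\nu|\le Ch$. Set

$$p_\nu=p_*+\sum_lw_l(t)\,\psi_l(z/\varepsilon).$$

The correction integrates to zero, by (13) with $j=0$. It is $O(\gamma)=o(1)$ and is supported where $p_*\ge1/C$. So $p_\nu$ is a density, and $\|p_\nu-p_0\|_{C^\alpha}\le C\mu$. On the diagonal $p_*=p_0$, so $p_\nu\ge p_0/2$ there. For small $\mu$, the pair $(m_\nu,p_\nu)$ therefore belongs to the class in the theorem.

*Step 5: the divergence.* By (12), the laws of $(t,W)$ under $(m_\nu,p_\nu)$ and $(m_0,p_0)$ differ by $\Delta_t(dw)\,dt$. Here $\Delta_t=0$ unless $|t-t_\nu|\le Ch$, and for any smooth function $\Gamma$,

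$$\int\Gamma\Big(\frac{w-rm_0(t)}{\varepsilon^2}\Big)\Delta_t(dw)=\varepsilon^{r-1}\int_{|u|\le1}\Big[\{\Gamma(V)-\Gamma(V_*)\}\,p_*+\Gamma(V)\sum_lw_l\psi_l\Big]du .$$

Call this quantity $\mathcal J(\Gamma)$. It is bounded by $C\gamma\varepsilon^{r-1}\|\Gamma\|_{C^1[-2,2]}$. By (13), it vanishes on polynomials of degree less than $N$. Subtracting a Taylor polynomial gives

$$|\mathcal J(\Gamma)|\le C\gamma\varepsilon^{r-1}\sup_{[-2,2]}|\Gamma^{(N)}| . \tag{14}$$

For $\Gamma(v)=e^{\mathrm i\sigma v}$ with $|\sigma|\ge1$, write

$$\Gamma(V)-\Gamma(V_*)=\mathrm i\sigma\,\frac H{\varepsilon^2}\int_0^1e^{\mathrm i\sigma(V_*+sH/\varepsilon^2)}\,ds .$$

The phase has second derivative at least one in $u_1$, and $p_*H/\varepsilon^2$ has $C^1$ norm $O(\gamma)$ in $u$. The second van der Corput bound gives $|\mathcal J(\Gamma)|\le C\gamma\varepsilon^{r-1}|\sigma|^{1/2}$. For $|\sigma|\le1$ we use (14). Plancherel's identity and D(i) then yield

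$$\int(\Delta_t*f_U)^2dy\le C\gamma^2\varepsilon^{2r-2}\int\min\{|\varepsilon^2\tau|^{2N},|\varepsilon^2\tau|\}\,|\tau|^{-2\beta}d\tau\le C\gamma^2\varepsilon^{2r+4\beta-4}. \tag{15}$$

The integral converges because $N>\beta>1$.

Let $B=r\sup|m_0|+1$, and take $R$ from D(ii), enlarged if necessary so that $f_U$ is $C^N$ on $\{|y|\geq R-B\}$. For $t\in I$, the null density of $(t,\overline Y)$ at $(t,y)$ is at least $C^{-1}\inf_{|w|\le B}f_U(y-w)$. For $|y|\le R$ this is bounded below, and we apply (15). For $|y|>R$, (14) gives

$$|\Delta_t*f_U(y)|\le C\gamma\varepsilon^{r-1+2N}\sup_{|w|\le B}|f_U^{(N)}(y-w)| .$$

By D(ii), the tails contribute a term of smaller order than (15). Let $P_\nu$ and $P_0$ be the laws of one observation. Integrating over $t$ and using (2),

$$\chi^2(P_\nu,P_0)\le C\mu^2h\,\varepsilon^{2\alpha+2r+4\beta-4}=C\mu^2\delta^{1/\rho}=C\mu^2\,\frac{\log n}n .$$

*Step 6: conclusion.* The Kullback–Leibler divergence of $P_\nu^{\otimes n}$ from $P_0^{\otimes n}$ is at most $C\mu^2\log n$. Since $\log M\asymp\log n$, this is at most $\frac1{10}\log M$ for small $\mu$.

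Theorem 2.5 of Tsybakov (2009) states the following for $M+1$ hypotheses that satisfy this divergence bound and are $2s$ apart in a semidistance. Every estimator errs by at least $s$, under one of them, with probability at least

$$\frac{\sqrt M}{1+\sqrt M}\Big(\frac45-\frac1{\sqrt{5\log M}}\Big).$$

This exceeds $1/2$ for large $n$. Taking $s=\mu\delta_n/4$ completes the proof. ■
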